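\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{tcolorbox}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{expl}{Example}

\newcommand{\game}{\mathcal{G}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathsf{Eve}}
\newcommand{\Ad}{\mathsf{Adam}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\AtE}{\mathsf{Attr}_{\Ev}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\need}{\mathsf{need}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\genreach}{\mathsf{GenReach}}
\newcommand{\maxgenreach}{\mathsf{MaxGenReach}}
\newcommand{\gapreach}{\mathsf{GapGenReach}}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}

\title{A Square-Root Threshold for Approximating\\ Winning Strategies in Generalised Reachability Games}
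\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalised reachability game, $\Ev$ has to visit each of $n$ target sets while $\Ad$ tries to stop her. Deciding the winner is \cc{PSPACE}-complete. We ask how many of the sets $\Ev$ can secure in polynomial time, given the promise that she wins. We give a randomised algorithm that secures $\Omega(\sqrt{n/\log(n|V|)})$ sets on an arena with vertex set $V$, for target sets of any size. It colours the sets at random and visits the colours in a fixed order. We then show that securing $n^{1/2+\varepsilon}$ sets is impossible unless $\cc{NP}\subseteq\cc{BPP}$, even on arenas of size polynomial in $n$ with target sets of size $O(1/\varepsilon)$. More generally, if $\Ev$ can visit all but $e\le n/2$ sets, then the threshold lies at $n/(e+\sqrt n)$, up to the same factors and under the same assumption. Finally, we consider games with costs in which $\Ev$ must visit all sets and return to the start. She can play within a factor $O(\sqrt{n\log(n|V|)})$ of the optimal cost in randomised polynomial time, but not within $n^{1/2-\varepsilon}$ unless $\cc{NP}\subseteq\cc{P/poly}$.
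\end{abstract}

\section{Introduction}

Games on graphs model a controller, $\Ev$, who has to meet a specification whatever her environment, $\Ad$, does. A basic kind of specification is a list of $n$ goals that must all be reached, in any order. Such \emph{generalised reachability} objectives arise in test generation, where the goals are parts of a program to be covered, and in planning, where they are tasks to be completed.

Solving these games is \cc{PSPACE}-complete, already for target sets of size three~\cite{CAM08,FH10}. It is therefore natural to settle for a strategy that reaches many of the goals. Bose, Hausmann, Paul, Schewe and Zhanabekova~\cite{BHPSZ25} study this optimisation problem and show that finding the exact optimum is intractable in most cases. They also study a variant in which $\Ev$ pledges her goals in advance, and they suggest a further variant in which she pledges their order.

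These results do not say how much can be achieved efficiently. Suppose we are told that $\Ev$ can visit all $n$ sets. The algorithm of Fijalkow and Horn~\cite{FH10} is exponential only in the number of sets, so in polynomial time it handles logarithmically many of them. We know of no better published guarantee. The difficulty is that a winning strategy may need exponential memory to record which sets have been seen. If $\Ev$ does not keep such a record, it seems that $\Ad$ could lead her to the same few sets again and again.

We show that a counter is enough to secure about $\sqrt n$ sets, as long as the arena has $2^{n^{o(1)}}$ vertices. We also show that the exponent $1/2$ is optimal for polynomial-time algorithms, unless $\cc{NP}\subseteq\cc{BPP}$.

\paragraph{Our Contributions.}
Let $V$ be the vertex set of the arena, and let $0\le e\le n/2$. Throughout the paper we write
\[
\theta=\frac{n}{e+\sqrt n}\qquad\text{and}\qquad \lambda=\ln\bigl(4n|V|^2\bigr).
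\]
\begin{itemize}
\item Suppose that $\Ev$ can visit all but $e$ sets, and colour the sets at random with $h\le\theta/\sqrt{8\lambda}$ colours. We prove that, with probability at least $1/2$, she can visit the colours \emph{in the order} $1,\dots,h$ (Theorem~\ref{thm:pledge}). A strategy that does so has $h$ memory states and is found by $h$ attractor computations.

\item For every fixed $0<\varepsilon<1/2$, it is \cc{coNP}-hard to distinguish games in which $\Ev$ can visit all but $e$ sets from games in which she cannot visit $n^{\varepsilon}\theta$ sets (Theorem~\ref{thm:hard}). The arenas have size polynomial in $n$. Under randomised reductions, target sets of size $O(1/\varepsilon)$ suffice.

\item For singleton targets, the corresponding threshold is $n/(e+1)$ (Theorems~\ref{thm:single} and~\ref{thm:hard}). Without any promise, the number of singleton targets that $\Ev$ can visit cannot be approximated within $n^{1-\varepsilon}$ unless $\cc{P}=\cc{NP}$.

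\item If edges have costs and $\Ev$ has to visit all sets and return to the start, she can play within a factor $O(\sqrt{n\lambda})$ of the optimal cost in randomised polynomial time. The factor $n^{1/2-\varepsilon}$ cannot be achieved unless $\cc{NP}\subseteq\cc{P/poly}$ (Theorem~\ref{thm:tour}).
\end{itemize}

\paragraph*{Related Works.}
The results of~\cite{FH10} and~\cite{BHPSZ25} are combined and extended in~\cite{BFH26}, which concerns exact complexity and memory. Chatterjee, de Alfaro and Majumdar~\cite{CAM08} study the optimisation problem under the name of maximal coverage. They prove that it is \cc{PSPACE}-complete with or without a time bound. Wang et al.~\cite{WWSH13} study the case where every vertex is a target, and Kupferman and Shenwald~\cite{KS24} give weights to the objectives. Visiting target sets in a given order is the sequential reachability problem of Chatterjee et al.~\cite{CDHS18}.

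Using random colours to enforce distinctness is the colour-coding idea of Alon, Yuster and Zwick~\cite{AYZ95}. In a game there is no fixed solution that the colouring has to preserve, since $\Ad$ sees the colours before he moves. Our analysis uses the correlation inequality of Harris~\cite{Har60} instead.

Our lower bounds go through the problem of finding a smallest set accepted by a monotone circuit. Dinur and Safra~\cite{DS04} prove that this problem is \cc{NP}-hard to approximate within almost polynomial factors, and Charikar, Naamad and Wirth~\cite{CNW16} obtain polynomial factors from the planted dense subgraph conjecture. Umans~\cite{Uma99} uses dispersers to obtain polynomial factors for circuits that compute monotone functions but may contain negations. An arena has no counterpart of negation. We therefore combine his use of dispersers with a hashing argument that removes the negations. Perfect hashing was used for monotone circuits, in a different way, by Marx~\cite{Mar13}.

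\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$. An \emph{arena} $\Aa$ is a finite directed graph $(V,E)$ in which every vertex has a successor and belongs either to $\Ev$ or to $\Ad$. A token is moved along the edges by the owner of the current vertex, which produces an infinite path called a \emph{play}. A \emph{strategy} chooses the moves of one player as a function of the path so far.

A \emph{generalised reachability game} $\game=(\Aa,s,\F)$ has a start vertex $s$ and target sets $\F=(F_1,\dots,F_n)$ with $F_i\subseteq V$. A path \emph{visits} $F_i$ if one of its vertices, possibly the first, lies in $F_i$. For $L\subseteq[n]$ we put $F(L)=\bigcup_{i\in L}F_i$. The \emph{value} $\val(\game)$ is the largest $k$ such that $\Ev$ has a strategy under which every play from $s$ visits $F_i$ for at least $k$ indices $i$. The problem $\genreach$ asks whether $\val(\game)=n$, and $\maxgenreach$ asks whether $\val(\game)\ge k$. We study the following gap version, for $k\le n-e$.

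\begin{tcolorbox}[colback=gray!5!white,colframe=black,arc=0pt,outer arc=0pt]
$\gapreach(e,k)$: Given a game $\game$ with $n$ target sets such that either $\val(\game)\ge n-e$ or $\val(\game)<k$, does $\val(\game)\ge n-e$ hold?
\end{tcolorbox}

We are also interested in playing well. A \emph{polynomial-time player} is a randomised algorithm that reads $\game$ and then chooses the moves of $\Ev$ online, in total time polynomial in the size of $\game$. It \emph{achieves} an outcome if,  against every strategy of $\Ad$, that outcome occurs with probability at least $2/3$ before the algorithm halts.

An \emph{ordered pledge} of length $h$ is a sequence $(L_1,\dots,L_h)$ of pairwise disjoint subsets of $[n]$. A path $v_0v_1\dots$ \emph{fulfils} it if there are indices $j_1\le\dots\le j_h$ with $v_{j_k}\in F(L_k)$ for all $k$. By disjointness, such a path visits at least $h$ target sets.

\begin{figure}[h!]
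\centering
\begin{tikzpicture}[>=stealth,thick,
  eve/.style={circle,draw,fill=gray!10,minimum size=7mm},
  adam/.style={rectangle,draw,fill=gray!10,minimum size=7mm}]
\node[adam] (s) at (0,0) {$s$};
\foreach \i/\j in {1/4,2/3,3/2,4/1}{
  \node[eve] (a\i) at (1.6*\i,0.6) {$\i$};
  \node[eve] (b\i) at (1.6*\i,-0.6) {$\j$};
}
\path[->] (s) edge (a1) (a1) edge (a2) (a2) edge (a3) (a3) edge (a4)
          (s) edge (b1) (b1) edge (b2) (b2) edge (b3) (b3) edge (b4)
          (a4) edge[loop right] (a4) (b4) edge[loop right] (b4);
\end{tikzpicture}
\caption{The square belongs to $\Ad$, and $F_i$ consists of the two vertices labelled $i$.}
\label{fig:order}
\end{figure}

\begin{expl}
$\Ev$ wins the game in Figure~\ref{fig:order}, but there are no two target sets that she can visit in an order announced in advance. She can, however, fulfil the pledge $(\{1,4\},\{2,3\})$. This is why a pledge orders groups of target sets rather than individual ones.
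\end{expl}

The \emph{attractor} $\AtE(S)$ is the set of vertices from which $\Ev$ can force a visit to $S\subseteq V$. It can be computed in time $O(|E|)$, together with a memoryless strategy that forces the visit.

A \emph{game with costs} also assigns a non-negative integer to each edge, and the cost of a path is the sum over its edges. A game without costs is treated as a game in which all costs are $0$. We use three known results.

\begin{fact}[\cite{KBB08}]\label{fact:cost}
Let $g\colon V\to\nat\cup\{\infty\}$. For each vertex $v$, consider the least $b$ such that $\Ev$ can force, from $v$, a finite path whose cost plus the $g$-value of its last vertex is at most $b$. These numbers can be computed in polynomial time, together with a memoryless strategy that attains them within $|V|$ moves.
\end{fact}

\begin{fact}[\cite{Har60}]\label{fact:harris}
Let $L$ contain each element of $[n]$ independently with probability $p$. If $\mathcal X$ and $\mathcal Y$ are families of subsets of $[n]$ that are closed under taking subsets, then $\Pr[L\in\mathcal X\cap\mathcal Y]\ge\Pr[L\in\mathcal X]\cdot\Pr[L\in\mathcal Y]$.
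\end{fact}

\begin{fact}[\cite{GUV09}]\label{fact:ext}
For all positive integers $w$ and $m$ with $2m\le w$, there is a function $\mathrm{Ext}\colon\{0,1\}^w\times\{0,1\}^{d}\to\{0,1\}^m$ with $d=O(\log w)$, computable uniformly in time polynomial in $w$, with the following property. If $x$ is uniform on a set of at least $2^{2m}$ strings and $y$ is uniform and independent of $x$, then $\mathrm{Ext}(x,y)$ is within statistical distance $1/4$ of the uniform distribution.
\end{fact}

\section{Visiting Many Target Sets in Polynomial Time}\label{sec:upper}

\subsection{Random Ordered Pledges}

The idea is to rate a vertex by the probability that $\Ev$ wins from it when only a random subfamily of the target sets is required. The start vertex has rating $1$. As there are only $|V|$ vertices, most subfamilies that she wins from a vertex $v$ are not won from any vertex of much lower rating. When she plays for such a subfamily, she therefore reaches one of its sets without losing much of her rating. Fact~\ref{fact:harris} then allows us to drop the condition that she wins the subfamily from $v$.

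We state the theorem with costs and with a set $Z$ of final vertices, as this is needed in Section~\ref{sec:cost}. For games without costs, take $b=0$ and $Z=V$.

\begin{thm}\label{thm:pledge}
Let $\game$ be a game with costs, and let $Z\subseteq V$. Suppose that $\Ev$ can force, from $s$, a path of cost at most $b$ that visits all but at most $e$ target sets and ends in $Z$. Let $h$ be an integer with $1\le h\le\theta/\sqrt{8\lambda}$, and put each $i\in[n]$ independently into a uniformly random one of the classes $L_1,\dots,L_h$.

Then, with probability at least $1/2$, $\Ev$ can force, from $s$, a path of cost at most $b$ that fulfils $(L_1,\dots,L_h)$ and ends in $Z$.
\end{thm}

\begin{proof}
Put $q=4n|V|^2$, so that $\lambda=\ln q$. Let $L$ contain each element of $[n]$ independently with probability $1/h$. Every class $L_k$ has the same distribution as $L$. The bound on $h$ gives $2eh\le n$ and $8h^2\lambda\le n$. By the Chernoff bound,
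\begin{equation}\label{eq:small}
\Pr\bigl[\,|L|\le e\,\bigr]\le\Pr\Bigl[\,|L|\le\frac{n}{2h}\,\Bigr]\le\exp\Bigl(-\frac{n}{8h}\Bigr)\le q^{-h}.
\end{equation}

For $v\in V$ and $R\subseteq[n]$, let $\need(v,R)\in\nat\cup\{\infty\}$ be the least cost within which $\Ev$ can force, from $v$, a path that ends in $Z$ and visits all but at most $e$ of the sets $F_i$ with $i\in R$. Removing elements from $R$ does not increase $\need(v,R)$. For $0\le k\le h$, define
\[
\beta_k(v)=\min\bigl\{a\in\nat \bigm| \Pr[\need(v,L)\le a]\ge q^{-k}\bigr\},
\]
where $\min\emptyset=\infty$. These numbers do not depend on the classes that are drawn. By assumption, $\beta_0(s)\le b$. Since $\need(u,L)$ takes only finitely many values, the definition also gives, for all $u$ and $k$,
\begin{equation}\label{eq:poor}
\Pr\bigl[\need(u,L)<\beta_k(u)\bigr]<q^{-k}.
\end{equation}

Let $k\in[h]$, and let $v$ be a vertex with $\beta_{k-1}(v)<\infty$. Call $R\subseteq[n]$ \emph{good for $(k,v)$} if $\Ev$ can force, from $v$, a path to some $u\in F(R)$ whose cost plus $\beta_k(u)$ is at most $\beta_{k-1}(v)$. The path may be empty, and it may pass through other vertices of $F(R)$. We claim that
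\begin{equation}\label{eq:claim}
\Pr\bigl[L\text{ is not good for }(k,v)\bigr]\le 2|V|/q.
\end{equation}

To prove this, let $\mathcal X$ be the family of sets that are not good for $(k,v)$, and let
\[
\mathcal Y=\{R\subseteq[n]\mid \need(v,R)\le\beta_{k-1}(v)\}.
\]
Both families are closed under taking subsets, and $\Pr[L\in\mathcal Y]\ge q^{-(k-1)}$.

Consider a set $R\in\mathcal Y$ such that $|R|>e$ and $\need(u,R)\ge\beta_k(u)$ for all $u\in V$. Let $\Ev$ follow a strategy that attains $\need(v,R)$. As $|R|>e$, she cannot complete her task without visiting $F(R)$. Let $u$ be the first vertex of the play in $F(R)$, and let $a$ be the cost up to that point. No set $F_i$ with $i\in R$ was visited before $u$, so the rest of her strategy performs the whole task from $u$. Hence
\[
a+\beta_k(u)\le a+\need(u,R)\le\need(v,R)\le\beta_{k-1}(v),
\]
and $R$ is good for $(k,v)$.

Thus every $R\in\mathcal X\cap\mathcal Y$ has at most $e$ elements or satisfies $\need(u,R)<\beta_k(u)$ for some $u$. By \eqref{eq:small} and \eqref{eq:poor},
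\[
\Pr[L\in\mathcal X\cap\mathcal Y]\le q^{-h}+|V|\,q^{-k}\le 2|V|\,q^{-k}.
\]
Fact~\ref{fact:harris} now gives $\Pr[L\in\mathcal X]\le 2|V|\,q^{-k}/q^{-(k-1)}$, which is \eqref{eq:claim}.

There are at most $h|V|\le n|V|$ pairs $(k,v)$. With probability at least $1-2n|V|^2/q=1/2$, the class $L_k$ is therefore good for $(k,v)$ for all of these pairs at once. In that case $\Ev$ starts in $u_0=s$ and, for $k=1,\dots,h$, forces a path from $u_{k-1}$ to some $u_k\in F(L_k)$ whose cost plus $\beta_k(u_k)$ is at most $\beta_{k-1}(u_{k-1})$. All these values are finite. She has then fulfilled the pledge at cost at most $b-\beta_h(u_h)$. Finally, $\need(u_h,R)\le\beta_h(u_h)$ holds for some $R$, so she can reach $Z$ at a further cost of at most $\beta_h(u_h)$.
\end{proof}

The numbers $\beta_k(v)$ occur only in the analysis. The algorithm just tests a random pledge.

\begin{col}\label{col:alg}
Let $h=\lfloor\theta/\sqrt{8\lambda}\rfloor\ge1$. There is a randomised algorithm with running time $O(h|E|+n+\sum_i|F_i|)$ that either reports failure or outputs a strategy for $\Ev$ with $h$ memory states under which every play visits at least $h$ target sets. If $\val(\game)\ge n-e$, then it succeeds with probability at least $1/2$. In particular, $\gapreach(e,h)$ can be decided in randomised polynomial time with one-sided error.
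\end{col}

\begin{proof}
Draw $L_1,\dots,L_h$ as in Theorem~\ref{thm:pledge}. Put $Y_{h+1}=V$ and $Y_k=\AtE(F(L_k)\cap Y_{k+1})$ for $k=h,\dots,1$. By induction, $Y_k$ is the set of vertices from which $\Ev$ can fulfil $(L_k,\dots,L_h)$. Report failure if $s\notin Y_1$. Otherwise output the strategy that follows the $h$ attractor strategies in turn.
\end{proof}

\subsection{Singleton Target Sets}

For singleton targets, the term $\sqrt n$ in the definition of $\theta$ can be replaced by $1$, and no randomness is needed. The argument is elementary, and we include it to match the lower bound below.

\begin{thm}\label{thm:single}
Suppose that the target sets are distinct singletons and that $\val(\game)\ge n-e$. Then a strategy that visits at least $\lfloor n/(e+1)\rfloor$ targets can be computed in polynomial time.
\end{thm}

\begin{proof}
Let $T_1$ be the set of target vertices. While $|T_k|\ge2(e+1)$, choose an inclusion-minimal set $S_k\subseteq T_k$ with $T_k\subseteq\AtE(S_k)$, and put $T_{k+1}=T_k\setminus S_k$. By minimality, no $t\in S_k$ lies in $\AtE(S_k\setminus\{t\})$. So $\Ad$ can ensure that at most one vertex of $S_k$ is visited, which implies $|S_k|\le e+1$.

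The process stops with a set $T_h$ such that $e+1\le|T_h|<2(e+1)$. Hence $n<(h+1)(e+1)$, that is, $h\ge\lfloor n/(e+1)\rfloor$. Since $|T_h|>e$, we have $s\in\AtE(T_h)$. So $\Ev$ can visit the disjoint sets $T_h,S_{h-1},\dots,S_1$ in this order.
\end{proof}

\section{Hardness above the Threshold}\label{sec:lower}

\subsection{A Gap for Monotone Circuits}

A \emph{monotone circuit} is built from inputs $z_1,\dots,z_n$, the constants $0$ and $1$, and AND and OR gates. It \emph{accepts} $B\subseteq[n]$ if it outputs $1$ when exactly the inputs $z_t$ with $t\in B$ are set to $1$. Formulas are in 3-CNF, and some of their variables may be unused.

\begin{thm}\label{thm:circuit}
There is a constant $c$ with the following property. Let $\phi$ be a formula with $w$ variables, let $n\ge2$ be a power of two with $n^4\le2^w$, and let $r\in[n]$. In time polynomial in $w$ and $n$, one can construct a monotone circuit $C$ with $n$ inputs such that:
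\begin{enumerate}
\item if $\phi$ is unsatisfiable, then $C$ rejects every set of size at most $n-r$;
\item if $\phi$ is satisfiable, then $C$ accepts a set of size at most $w^c\,n/r$, which can be computed in polynomial time from a satisfying assignment.
\end{enumerate}
\end{thm}

We first encode strings by small sets, in such a way that a set missing $r$ elements contains the encodings of only polynomially many strings. This is a standard composition of an extractor with a pairwise independent sampler.

\begin{lem}\label{lem:code}
For $w$, $n$ and $r$ as above, there is a polynomial-time computable map $\Gamma$ from $\{0,1\}^w$ to subsets of $[n]$ of size at most $w^{O(1)}n/r$ with the following property. Whenever $|B|\le n-r$, fewer than $n^4$ strings $x$ satisfy $\Gamma(x)\subseteq B$.
\end{lem}

\begin{proof}
If $r<4$, put $\Gamma(x)=[n]$. Otherwise identify $[n]$ with the field of order $n$, and fix a subset $X$ of size $\lceil4n/r\rceil$. For field elements $a$ and $b$, put $\Lambda(a,b)=\{a\xi+b\mid \xi\in X\}$. Take $\mathrm{Ext}$ from Fact~\ref{fact:ext} with $m=2\log_2n$, read its output as a pair of field elements, and define
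\[
\Gamma(x)=\bigcup_{y}\Lambda(\mathrm{Ext}(x,y)).
\]
There are $w^{O(1)}$ seeds $y$, which gives the size bound.

Let $|B|\le n-r$. For uniform $(a,b)$, the points $a\xi+b$ are uniform and pairwise independent. The number of $\xi\in X$ with $a\xi+b\notin B$ has mean $\mu\ge4$ and variance at most $\mu$. By Chebyshev's inequality, $\Pr[\Lambda(a,b)\subseteq B]\le1/4$. Suppose that $n^4=2^{2m}$ strings $x$ satisfy $\Gamma(x)\subseteq B$, and choose $x$ uniformly among them. Then $\Lambda(\mathrm{Ext}(x,y))\subseteq B$ holds with probability $1$, whereas Fact~\ref{fact:ext} bounds this probability by $1/2$.
\end{proof}

Given $B$, a general circuit could list the candidate strings, one bit at a time, and check whether one of them satisfies $\phi$. The usual way of maintaining such a list needs negations, for instance to find a free slot. We instead store each candidate in the slot given by its residue modulo a prime $p$. If two candidates collide, then the circuit may accept wrongly, but it never rejects wrongly. So we can take the conjunction over many primes.

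\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Extend $\Gamma$ to strings shorter than $w$ by padding them with zeros. Call a string \emph{$B$-admissible} if $\Gamma(y)\subseteq B$ for each of its non-empty prefixes $y$. The \emph{residue} of a string is its value as a binary number, modulo $p$.

For $x\in\{0,1\}^i$, let $\enc(x)$ be the Boolean vector indexed by $[i]\times\{0,1\}$ whose entry $(j,b)$ is $1$ if and only if $x_j=b$. By pushing negations to the inputs, every Boolean circuit $D$ with $i$ inputs yields a monotone circuit $\widehat D$ with $\widehat D(\enc(x))=D(x)$. We apply this to $\phi$, and to polynomial-size circuits $D_{i,t}$ that test, for $y\in\{0,1\}^i$, whether $t\notin\Gamma(y)$.

\emph{Construction.} For a prime $p$, the circuit $C_p$ has a gate $A_{i,a}$ and a vector $X_{i,a}$ of $2i$ gates for all $0\le i\le w$ and $a\in\mathbb Z_p$. The gate says that slot $a$ holds a string of length $i$, and the vector encodes this string. We put $A_{0,0}=1$, and $A_{0,a}=0$ for $a\ne0$. For $i<w$ and $b\in\{0,1\}$, let $X_{i,a}^b$ be $X_{i,a}$ followed by the two constants $\enc(b)$, and define
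\begin{align*}
T_{i,a,b}&=A_{i,a}\wedge\bigwedge_{t\in[n]}\Bigl(z_t\vee\widehat D_{i+1,t}(X_{i,a}^b)\Bigr),\\
A_{i+1,a'}&=\bigvee_{2a+b\equiv a'}T_{i,a,b},\qquad\qquad
X_{i+1,a'}=\bigvee_{2a+b\equiv a'}\bigl(T_{i,a,b}\wedge X_{i,a}^b\bigr).
\end{align*}
Operations on vectors are taken entry by entry. The output of $C_p$ is $\bigvee_a\bigl(A_{w,a}\wedge\widehat\phi(X_{w,a})\bigr)$. Let $C$ be the conjunction of the circuits $C_p$ over the first $w^2n^8$ primes. These primes are polynomially bounded, so $C$ can be built in polynomial time.

\emph{The satisfiable case.} Let $x$ satisfy $\phi$, and let $B$ be the union of the sets $\Gamma(y)$ over the non-empty prefixes $y$ of $x$. Then $|B|\le w^cn/r$ for a suitable constant $c$. Fix any $p$. Let $y_i$ be the prefix of $x$ of length $i$, and let $a_i$ be its residue. We show by induction that, on input $B$, we have $A_{i,a_i}=1$ and $X_{i,a_i}\ge\enc(y_i)$.

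This holds for $i=0$. If it holds for $i$ and $b=x_{i+1}$, then $X^b_{i,a_i}\ge\enc(y_{i+1})$. For $t\in\Gamma(y_{i+1})$ we have $z_t=1$, and for every other $t$ monotonicity gives $\widehat D_{i+1,t}(X^b_{i,a_i})=1$. So $T_{i,a_i,b}=1$, which proves the claim for $i+1$. At the last level, monotonicity gives $\widehat\phi(X_{w,a_w})=1$. Hence every $C_p$ accepts $B$.

\emph{The unsatisfiable case.} Let $|B|\le n-r$. By Lemma~\ref{lem:code}, there are fewer than $n^4$ $B$-admissible strings of each length. So there are fewer than $wn^8$ pairs of distinct $B$-admissible strings of equal length. The difference of such a pair is a non-zero integer of absolute value below $2^w$, and so it has fewer than $w$ prime divisors. One of our primes $p$ therefore divides none of these differences.

For this $p$, we show the following by induction on $i$. On input $B$, we have $A_{i,a}=1$ if and only if some $B$-admissible string $y$ of length $i$ has residue $a$. In that case $y$ is unique, and $X_{i,a}=\enc(y)$.

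This holds for $i=0$. If it holds for $i$, then $T_{i,a,b}=1$ exactly when such a string $y$ exists and $yb$ is $B$-admissible, and then $X^b_{i,a}=\enc(yb)$. Different pairs $(a,b)$ give different strings $yb$. By the choice of $p$, at most one of the gates $T_{i,a,b}$ with $2a+b\equiv a'$ has value $1$. This proves the claim for $i+1$.

It follows that $C_p$ accepts $B$ only if some $B$-admissible string satisfies $\phi$. As $\phi$ is unsatisfiable, $C$ rejects $B$.
\end{proof}

\subsection{From Circuits to Games}

\begin{thm}\label{thm:hard}
Fix a rational $0<\varepsilon<1/2$ and a polynomial-time computable integer function $e=e(n)$ with $0\le e\le n/2$. There are polynomial-time reductions that map a formula $\phi$ to a game $\game_\phi$, with $n$ target sets and of size polynomial in $n$, such that $\val(\game_\phi)\ge n-e$ if $\phi$ is unsatisfiable, and which have the following properties.
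\begin{enumerate}
\item In the first reduction, the target sets are distinct singletons, and $\val(\game_\phi)<n^{1+\varepsilon}/(e+1)$ if $\phi$ is satisfiable.
\item In the second reduction, $\val(\game_\phi)<n^\varepsilon\theta$ if $\phi$ is satisfiable. So $\gapreach(e,n^\varepsilon\theta)$ is \cc{coNP}-hard.
\item The third reduction has the same gap as the second, and its target sets have size at most $1+\lceil6/\varepsilon\rceil$. It is randomised, and its guarantee for unsatisfiable formulas fails with probability at most $2/n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\phi$ have $w$ variables, and let $n$ be the least power of four with $n^{\varepsilon/2}\ge8w^c$. Then $n$ is polynomial in $w$. By first adding unused variables, we may assume that $w$ is large and that $n^4\le2^w$.

For $r\in[n]$, we turn the circuit $C$ of Theorem~\ref{thm:circuit} into a game $\mathcal H_r$. Its vertices are the gates, inputs and constants of $C$, and a start vertex $s$. The OR gates belong to $\Ad$, and all other vertices belong to $\Ev$. There are edges from $s$ to the output gate, from each gate to its arguments, and from the constant $0$ to every input. Every input, and the constant $1$, has an edge back to $s$. The target sets are $F_t=\{z_t\}$.

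Suppose that $\phi$ is unsatisfiable, that the token is on $s$, and that the set $B$ of visited targets has size at most $n-r$. Then $C$ rejects $B$. Within the circuit, $\Ev$ can keep the token on vertices that have value $0$ on input $B$, and so she forces a visit to a new target. By repeating this, she returns to $s$ with fewer than $r$ targets unvisited.

Suppose instead that $\phi$ is satisfiable, and let $B$ be the small accepted set. Within the circuit, $\Ad$ can keep the token on vertices that have value $1$ on input $B$. Then only targets in $B$ are visited, and $|B|\le w^cn/r$. This strategy is memoryless and can be computed from a satisfying assignment.

(1) Take $\game_\phi=\mathcal H_{e+1}$.

(2) If $e\ge\sqrt n$, take the same game, since $w^cn/(e+1)\le2w^c\theta<n^\varepsilon\theta$.

If $e<\sqrt n$, take $\mathcal H_{\sqrt n}$ and add an \emph{endgame} with $m=\lceil n^{(1+\varepsilon)/2}\rceil$ rounds. It has vertices $u_1,\dots,u_{m+1}$, edges $s\to u_1$ and $u_j\to u_{j+1}$, and a loop on $u_{m+1}$. For every $t\in[n]$ and every round $j\in[m]$, we also add a vertex $z_{t,j}$ to $F_t$, with edges $u_j\to z_{t,j}\to u_{j+1}$. All new vertices belong to $\Ev$.

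If $\phi$ is unsatisfiable, then $\Ev$ enters the endgame with fewer than $\sqrt n$ sets unvisited and visits one of them in each round. So the value is $n$. If $\phi$ is satisfiable, then the endgame adds at most $m$ sets to those in $B$. As $\theta\ge\sqrt n/2$ and $n^{\varepsilon/2}\ge8$, the value is at most
\[
w^c\sqrt n+m<4n^{(1+\varepsilon)/2}\le n^{1/2+\varepsilon}/2\le n^\varepsilon\theta.
\]

(3) Only the case $e<\sqrt n$ needs a change. Let $d=\lceil6/\varepsilon\rceil$. For each $t\in[n]$, draw $d$ rounds uniformly and independently, and keep $z_{t,j}$ only for these rounds $j$. The bound for satisfiable formulas is unaffected.

For unsatisfiable formulas, it suffices that any $\sqrt n$ indices $t$ can be matched to distinct rounds drawn for them. By Hall's theorem, this fails only if, for some $i\le\sqrt n$, the rounds drawn for some $i$ indices all lie in a set of $i$ rounds. Since $m\le n$ and $(i/m)^d\le n^{-3}$, the probability of this event is at most
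\[
\sum_{i=1}^{\sqrt n}\binom ni\binom mi\Bigl(\frac im\Bigr)^{di}\le\sum_{i\ge1}n^{-i}\le\frac2n.\qedhere
\]
\end{proof}

For $e=n/2$, part (1) separates value at least $n/2$ from value below $2n^\varepsilon$. As $\varepsilon$ is arbitrary, we obtain the following.

\begin{col}
For every $\varepsilon>0$, the value of a game with $n$ singleton targets cannot be approximated within a factor $n^{1-\varepsilon}$ in polynomial time, unless $\cc P=\cc{NP}$.
\end{col}

A player need not know the value of a game in order to play well, so a lower bound for players needs one more step. We use Selman's argument for P-selective sets~\cite{Sel79}.

\begin{col}\label{col:play}
Let $\varepsilon$ and $e$ be as in Theorem~\ref{thm:hard}. Unless $\cc{NP}\subseteq\cc{BPP}$, no polynomial-time player achieves $n^\varepsilon\theta$ visited sets in all games of value at least $n-e$. This holds even for games of size polynomial in $n$ whose target sets have size $O(1/\varepsilon)$.
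\end{col}

\begin{proof}
Given $\phi$, let $\phi_0$ and $\phi_1$ result from fixing one of its variables, which we keep as an unused variable. Build $\game_{\phi_0}$ and $\game_{\phi_1}$ as in part (3). Take their disjoint union, merge the target sets with equal index, and add a start vertex at which $\Ev$ chooses one of the two games.

Suppose that exactly one of the two formulas is unsatisfiable and that the reduction has not failed. Then the new game has value at least $n-e$, and the player must choose the game of the unsatisfiable formula with probability at least $2/3$. We simulate its first move polynomially many times and continue with the formula that was chosen less often. With high probability this formula is satisfiable whenever $\phi$ is.

After $w$ such steps all variables are fixed, and we evaluate $\phi$. The reductions fail with total probability at most $4w/n$. So we have decided satisfiability in bounded-error polynomial time.
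\end{proof}

\section{Generalised Reachability with Costs}\label{sec:cost}

We now require $\Ev$ to visit every target set, and approximate the cost instead. A \emph{tour} is a path from $s$ to $s$ that visits all target sets. Let $\opt(\game)$ be the least $b$ such that $\Ev$ can force a tour of cost at most $b$. Without $\Ad$, and with singleton targets, this is the asymmetric travelling salesman problem. Tours also model the testing of a system that can be reset at a cost.

Visiting the sets one at a time, and returning to $s$ after each, costs at most $n\cdot\opt(\game)$. For arenas of size polynomial in $n$, the next theorem shows that the best exponent is again $1/2$, unless $\cc{NP}\subseteq\cc{P/poly}$. The lower bound uses advice strings in the manner of Ko~\cite{Ko83} and of Fortnow and Santhanam~\cite{FS11}.

\begin{thm}\label{thm:tour}
Consider games with costs in which $\opt(\game)$ is finite.
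\begin{enumerate}
\item There is a polynomial-time player that achieves a tour of cost $O(\sqrt{n\lambda})\cdot\opt(\game)$.
\item Let $0<\varepsilon<1/2$. Unless $\cc{NP}\subseteq\cc{P/poly}$, no polynomial-time player achieves a tour of cost at most $n^{1/2-\varepsilon}\cdot\opt(\game)$ in all such games. This holds even for games of size polynomial in $n$ with costs $0$ and $1$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The player works in rounds that begin and end in $s$. Suppose that $r$ target sets are unvisited, and put $h=\max\{1,\lfloor\sqrt{r/(8\lambda)}\rfloor\}$. The player draws $n+2$ independent random partitions of these $r$ sets into $h$ classes. For each partition, it computes the least cost within which $\Ev$ can fulfil the pledge and then return to $s$. This takes $h+1$ applications of Fact~\ref{fact:cost}, working backwards. The player executes the cheapest pledge, and gives up if all costs are infinite.

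If $h=1$, then the cost of the round is at most $\opt(\game)$. If $h>1$, we apply Theorem~\ref{thm:pledge} to the $r$ unvisited sets, with $e=0$, $Z=\{s\}$ and $b=\opt(\game)$. It shows that the cost is at most $\opt(\game)$ with probability at least $1-2^{-n-2}$, whatever happened earlier. There are at most $n$ rounds, so this bound holds in all of them with probability at least $2/3$.

A round reduces $r$ by at least $h\ge\frac12\sqrt{r/(8\lambda)}$. It therefore reduces $\sqrt r$ by at least $1/(4\sqrt{8\lambda})$, and there are at most $4\sqrt{8\lambda n}$ rounds.

(2) We may assume that $\varepsilon$ is rational. Use the games $\game_\phi$ of Theorem~\ref{thm:hard}(2) with $e=0$, so that $\theta=\sqrt n$. Consider formulas with $w$ variables, where $w$ is large, and put $\alpha=n^{1/2-\varepsilon}$. Then $\alpha\le n/6$.

Given formulas $\phi_1,\dots,\phi_n$, take the disjoint union of the games $\game_{\phi_j}$, which we call \emph{components}, and merge the target sets with equal index. Add a start vertex of $\Ev$ with an edge of cost $1$ to the start of each component. Replace the final loop of each endgame by an edge back to the new start vertex. All other costs are $0$, so the cost of a tour is its number of entries into components.

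If $\phi_j$ is unsatisfiable, then $\opt=1$. If $\phi_j$ is satisfiable, then $\Ad$ can \emph{defend} component $j$: with the strategy computed from a satisfying assignment, he ensures that each entry visits fewer than $n^{1/2+\varepsilon}$ sets. So a tour of cost at most $\alpha$ cannot use defended components only.

A \emph{context} $\kappa$ consists of an index $j$ and of satisfiable formulas $\phi_i$ for $i\neq j$, each with its lexicographically first satisfying assignment. Suppose that a player as in the statement exists. Let $P(\kappa,\phi)$ be the probability that it enters component $j$ within its first $\lfloor\alpha\rfloor$ entries, when $\phi_j=\phi$ and $\Ad$ defends all other components. We can sample this event in polynomial time from $\kappa$ and $\phi$, because the simulation stops as soon as component $j$ is entered.

If $\phi$ is unsatisfiable, then $P(\kappa,\phi)\ge2/3$ for every context $\kappa$.

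Now let $\Phi$ be any non-empty set of satisfiable formulas. Draw $\phi_1,\dots,\phi_n$ independently and uniformly from $\Phi$, and let $\Ad$ defend all components. The first $\lfloor\alpha\rfloor$ entries involve at most $\alpha$ components. So an independent uniform index $j$ is among them with probability at most $\alpha/n\le1/6$. By averaging, there is a context $\kappa$ such that the mean of $P(\kappa,\phi)$ over $\phi\in\Phi$ is at most $1/6$. For at least half of the formulas in $\Phi$ we then have $P(\kappa,\phi)\le1/3$.

There are $2^{O(w^3)}$ formulas with $w$ variables. Starting with all satisfiable ones and halving repeatedly, we obtain $O(w^3)$ contexts such that every satisfiable $\phi$ has $P(\kappa,\phi)\le1/3$ for one of them. With these contexts as advice, we decide satisfiability by estimating the probabilities $P(\kappa,\phi)$. Hence $\cc{NP}\subseteq\cc{BPP/poly}=\cc{P/poly}$.
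\end{proof}

\section{Discussion}

We have located the point at which playing a winnable generalised reachability game becomes hard. On arenas of size polynomial in $n$, a random colouring and a counter secure $n^{1/2-o(1)}$ target sets. Unless $\cc{NP}\subseteq\cc{BPP}$, no polynomial-time player secures $n^{1/2+\varepsilon}$ sets, however it uses the history of the play. So on these arenas, in the worst case, an efficient player loses almost nothing by pledging an order on groups of targets before the game begins.

Several questions remain open. We do not know how to derandomise Corollary~\ref{col:alg}, or what the best dependence on $\log|V|$ is. For target sets of a fixed size, Theorem~\ref{thm:hard} shows that the exponent tends to $1/2$ as the size grows, but it gives no information about size three. Finally, the lower bound in Theorem~\ref{thm:tour} uses large target sets. With singleton targets, a much better ratio for tours may be achievable in polynomial time.

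\end{document}
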